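\documentclass[10pt,twoside,reqno]{amsart}

\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\df}{\mathrm{df}}

\begin{document}

\title[A short proof of SURE for reduced rank estimation]{A short proof
  of Stein's unbiased risk estimate for reduced rank estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The best fixed rank approximation of a Gaussian matrix is a
  discontinuous estimator of its mean, yet Stein's unbiased risk
  estimate (SURE) is valid for it. \cite{Hansen:2017} proved this by
  means of Hausdorff measure and Sobolev spaces, and
  \cite{Mazumder:2020} by Gaussian smoothing. This note proves it by
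  integrating by parts in the singular values. No boundary terms occur,
  because the Jacobian of the singular value decomposition vanishes
  when two singular values meet. The same calculation produces the
  divergence formula, extends to spectral function estimators, and
  gives the bias of SURE for singular value hard thresholding.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe a $p \times q$ matrix $\Y$, $p \geq q$, whose
entries $Y_{ij} \sim \mathcal{N}(\mu_{ij}, \sigma^2)$ are independent,
and write its singular value decomposition as
\begin{equation} \label{eq:svd}
\Y = \sum_{k=1}^q d_k u_k v_k^T, \qquad d_1 \geq \ldots \geq d_q \geq 0.
\end{equation}
A \emph{spectral function} estimator of the mean $\mu$ keeps the
singular vectors and transforms the singular values,
$$\hat{\mu} = \sum_{k=1}^q f_k(d_k) u_k v_k^T,
\qquad f_k : [0,\infty) \to [0,\infty).$$
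For $1 \leq r < q$ the choice $f_k(t) = t1(k \leq r)$ gives the
\emph{reduced rank} estimator $\hat{\mu}(r)$, which is discontinuous
where $d_r = d_{r+1} > 0$. The choice $f_k(t) = t1(t \geq \lambda)$ gives
the hard thresholding estimator $\overline{\mu}(\lambda)$.

The risk estimate of \cite{Stein:1981} is built from the divergence
$\nabla \cdot \hat{\mu}$. For spectral function estimators this was
computed by \cite{Candes:2013} and \cite{Mukherjee:2015}. Knowing the
divergence almost everywhere does not settle whether SURE is unbiased,
since discontinuities can contribute a term of their own.

\cite{Hansen:2017} proved unbiasedness for $\hat{\mu}(r)$. He counts
dimensions to show that the matrices with a repeated singular value
form a null set for the $(pq-1)$-dimensional Hausdorff measure. Weak
differentiability then follows from the description of Sobolev
functions by their restrictions to lines. Finally, he takes the
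divergence formula from the papers above and uses its sign in a
truncation argument. \cite{Mazumder:2020} gave a second proof, in which
the estimator is convolved with a Gaussian kernel whose bandwidth
tends to zero.

The aim here is a shorter proof that uses only calculus. In the
coordinates \eqref{eq:svd} the estimator is a vector field that moves
the singular values alone, so Stein's identity can be checked one
singular value at a time. Each $d_k$ ranges over the interval between
its two neighbors, and the Jacobian is zero when it reaches either of
them. The divergence formula comes out of the same calculation.

Both ingredients have a history. The Jacobian is classical, see
\cite{James:1954} and \cite{Edelman:2005}; we include its derivation.
Integration by parts over ordered eigenvalues was used by
\cite{Sheena:1995} to obtain unbiased risk estimates for orthogonally
invariant estimators of a covariance matrix. We carry that idea over to
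discontinuous estimators of a mean matrix.

\section{Stein's lemma}

Give the space $M(p,q)$ of real $p \times q$ matrices the Frobenius
inner product, and let $\phi$ be the density of $\Y$. Since
$\nabla \phi = -(\Y - \mu)\phi/\sigma^2$, the degrees of freedom of an
estimator with finite second moment are
\begin{equation} \label{eq:df}
\df = \frac{1}{\sigma^2} \sum_{i,j} \mathrm{cov}(\hat{\mu}_{ij}, Y_{ij})
= - \int \langle \hat{\mu}, \nabla \phi \rangle \dd \Y.
\end{equation}
Stein's identity is the statement $\df = E(\nabla \cdot \hat{\mu})$.

Let $\Omega$ be the open set of matrices with distinct singular values,
and $\Omega_+$ the open subset where also $d_q > 0$. The complement of
$\Omega_+$ is the zero set of a nonzero polynomial, the determinant of
$\Y^T\Y$ times its discriminant. Hence $\Omega_+$ is dense and has full
measure. Simple eigenvalues and their eigenprojections are smooth by
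the implicit function theorem, so $d_k^2$, $v_kv_k^T$ and
$d_k u_k v_k^T = \Y v_k v_k^T$ are smooth on $\Omega$.

We use \eqref{eq:svd} as a change of variables. The matrices
$U = (u_1, \ldots, u_q)$ and $V = (v_1, \ldots, v_q)$ have orthonormal
columns, and such pairs $(U,V)$ form a compact manifold $K$. The vector
$d$ ranges over $W = \{d_1 > \ldots > d_q > 0\}$. Put
$$J(d) = \prod_{k=1}^q d_k^{\,p-q} \prod_{k < l} (d_k^2 - d_l^2).$$

\begin{lem} \label{lem:jac}
For a positive multiple $\nu$ of the surface measure on $K$ and every
measurable $h$ that is nonnegative or integrable,
$$\int h(\Y) \dd \Y
= \int_K \int_W h\big(U \mathrm{diag}(d) V^T\big) J(d) \dd d \dd \nu.$$
\end{lem}

\begin{proof}
The map \eqref{eq:svd} takes $K \times W$ onto $\Omega_+$ and is $2^q$
to one, each pair $(u_k,v_k)$ being unique up to sign. At a given point,
extend $u_1, \ldots, u_q$ to an orthonormal basis of $\mathbb{R}^p$.
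Tangent vectors to $K$ are the pairs $(\dot U, \dot V)$ with
$U^T \dot U$ and $V^T \dot V$ skew-symmetric. They have the coordinates
$a_{lk} = u_l^T \dot u_k$ and $b_{lk} = v_l^T \dot v_k$, $l > k$, which
are orthonormal up to constant factors. Differentiating \eqref{eq:svd}
gives $u_k^T \dot{\Y} v_k = \dot d_k$, $u_l^T \dot{\Y} v_k = d_k a_{lk}$
for $l > q$, and
$$\begin{pmatrix} u_l^T \dot{\Y} v_k \\ u_k^T \dot{\Y} v_l \end{pmatrix}
= \begin{pmatrix} d_k & -d_l \\ -d_l & d_k \end{pmatrix}
\begin{pmatrix} a_{lk} \\ b_{lk} \end{pmatrix}
\qquad \text{for } k < l \leq q.$$
The differential is thus block diagonal with determinant $J(d)$, and
the change of variables formula applies.
\end{proof}

From now on $\partial_k = \partial/\partial d_k$, and $f_k$ stands for
$f_k(d_k)$.

\begin{prop} \label{prop:parts}
Let $f_1, \ldots, f_q$ be $C^1$ on $(0,\infty)$ with derivatives
integrable on $(0,1)$. Then
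\begin{equation} \label{eq:div}
\nabla \cdot \hat{\mu} = \frac{1}{J} \sum_{k=1}^q \partial_k (f_k J)
\qquad \text{on } \Omega_+.
\end{equation}
If $p > q$ or $f_q(0+) = 0$, then for all $\psi \in C_c^1(M(p,q))$,
\begin{equation} \label{eq:parts}
\int \psi \, \nabla \cdot \hat{\mu} \dd \Y
= - \int \langle \hat{\mu}, \nabla \psi \rangle \dd \Y,
\end{equation}
with absolutely convergent integrals. If in addition the $f_k'$ grow at
most polynomially at infinity, the same holds for $\psi = \phi$.
\end{prop}

\begin{proof}
Let $S$ be the right hand side of \eqref{eq:div}. Fix $(U,V)$ and put
$g(d) = \psi(U \mathrm{diag}(d) V^T)$. By the chain rule
$\partial_k g = \langle u_k v_k^T, \nabla \psi \rangle$, so
\begin{equation} \label{eq:key}
\big( \psi S + \langle \hat{\mu}, \nabla \psi \rangle \big) J
= \sum_{k=1}^q \partial_k (f_k J g).
\end{equation}
Every term obtained by expanding the right hand side is integrable
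over $K \times W$. Indeed, $J$ is a polynomial, $f_k$ and $f_k'$ are
integrable on bounded intervals, and $g$ and $\partial_k g$ are bounded
with bounded support or Gaussian decay, uniformly in $(U,V)$.

Integrate the $k$th summand first in $d_k$, over $(d_{k+1}, d_{k-1})$,
where $d_0 = \infty$ and $d_{q+1} = 0$. The result is zero, because
$f_k J g$ tends to zero at both ends. At a neighboring singular value
$J$ vanishes. At infinity we use the decay of $g$. At $d_q = 0$ either
$p > q$ and $J$ vanishes, or $f_q(0+) = 0$. By Fubini's theorem and
Lemma \ref{lem:jac},
$$\int \psi S \dd \Y = - \int \langle \hat{\mu}, \nabla \psi \rangle \dd \Y.$$

To identify $S$, take $\psi \in C_c^1(\Omega_+)$. Then $g$ vanishes at
$d_q = 0$, so the last display holds whatever the value of $f_q(0+)$. As
$\hat{\mu}$ is $C^1$ on $\Omega_+$, ordinary integration by parts turns
its right hand side into $\int \psi \, \nabla \cdot \hat{\mu} \dd \Y$.
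The continuous functions $S$ and $\nabla \cdot \hat{\mu}$ therefore
agree on $\Omega_+$.
\end{proof}

Taking the logarithmic derivative of $J$ puts \eqref{eq:div} in the
form found by \cite{Candes:2013},
\begin{equation} \label{eq:nab}
\nabla \cdot \hat{\mu} = (p-q) \sum_{k=1}^q \frac{f_k(d_k)}{d_k}
+ \sum_{k=1}^q f_k'(d_k)
+ \sum_{k \neq l} \frac{2 d_k f_k(d_k)}{d_k^2 - d_l^2}.
\end{equation}

\section{Reduced rank estimators}

Expanding the square shows that the Frobenius risk is
$$E\|\hat{\mu} - \mu\|_F^2
= E\|\Y - \hat{\mu}\|_F^2 - \sigma^2 pq + 2\sigma^2 \df.$$
Stein's identity is therefore equivalent to the unbiasedness of
$$\mathrm{SURE} = \|\Y - \hat{\mu}\|_F^2 - \sigma^2 pq
+ 2 \sigma^2 \nabla \cdot \hat{\mu}.$$
We can now read off the main theorem of \cite{Hansen:2017}.

\begin{thm} \label{thm:rr}
For every mean $\mu$ and $1 \leq r < q$, $\mathrm{SURE}$ is unbiased
for the risk of $\hat{\mu}(r)$. At every matrix with distinct singular
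values,
\begin{equation} \label{eq:nabrr}
\nabla \cdot \hat{\mu}(r) = pr + \sum_{k=1}^r \sum_{l=r+1}^q
\frac{d_k^2 + d_l^2}{d_k^2 - d_l^2}.
\end{equation}
\end{thm}

\begin{proof}
The second moment is finite as $\|\hat{\mu}(r)\|_F \leq \|\Y\|_F$. Each
$f_k$ is the identity or zero, so Proposition \ref{prop:parts} applies
with $\psi = \phi$. By \eqref{eq:df} this is Stein's identity.

In the last sum of \eqref{eq:nab}, the terms $(k,l)$ and $(l,k)$ add up
to $2$ when $k < l \leq r$. For $k \leq r < l$ the term $(k,l)$ equals
$1 + (d_k^2 + d_l^2)/(d_k^2 - d_l^2)$. The constants total
$$(p-q)r + r + r(r-1) + r(q-r) = pr,$$
which gives \eqref{eq:nabrr} on $\Omega_+$. Both sides are continuous
on $\Omega$, in which $\Omega_+$ is dense.
\end{proof}

Theorem 2 of \cite{Hansen:2017} treats monotone spectral functions,
with a second moment in place of a growth condition. One case must be
excluded from its unbiasedness claim as worded in the preprint, namely
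$p = q$ with $f_q(0) > 0$. For instance, $p = q = 1$ and $f_1 = 1$ give
$\hat{\mu} = \mathrm{sign}(\Y)$, with divergence zero and $\df > 0$.
Section \ref{sec:bias} shows that SURE is always biased in the excluded
case. Note also that where $d_q = 0$ the estimator is well defined only
if $f_q(0) = 0$, since the sign of $u_q v_q^T$ is then arbitrary.

\begin{thm} \label{thm:specfun}
Let $\hat{\mu}$ be a spectral function estimator with
$E\|\hat{\mu}\|_F^2 < \infty$. Assume that $f_1 \geq \ldots \geq f_q$
are nondecreasing and $C^1$ on $(0,\infty)$, and that $f_q$ is $C^1$ on
$[0,\infty)$. If $p > q$ or $f_q(0) = 0$, then $\mathrm{SURE}$ is
unbiased for the risk. Formula \eqref{eq:nab} holds on $\Omega_+$. If
$f_q(0) = 0$ it holds on all of $\Omega$, with $f_q(d_q)/d_q$ read as
$f_q'(0)$ when $d_q = 0$.
\end{thm}

\begin{proof}
Since $\int_0^1 |f_k'| \leq f_k(1)$, Proposition \ref{prop:parts}
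applies. To pass from compactly supported $\psi$ to $\phi$ we borrow
Hansen's use of positivity. For $k < l$ we have
$d_k f_k(d_k) \geq d_l f_l(d_l)$, so pairing $(k,l)$ with $(l,k)$ in
\eqref{eq:nab} shows that $\nabla \cdot \hat{\mu} \geq 0$ on $\Omega_+$.
Use \eqref{eq:parts} with
$$\psi_\epsilon = (\sqrt{\phi} - \epsilon)_+^2 \in C_c^1, \qquad
\nabla \psi_\epsilon = (1 - \epsilon/\sqrt{\phi})_+ \nabla \phi.$$
As $\epsilon \searrow 0$, the left hand side tends to
$E(\nabla \cdot \hat{\mu})$ by monotone convergence, and the right hand
side to $\df$ by dominated convergence.

Now let $f_q(0) = 0$, and let $\Y_0 \in \Omega$ have $d_q = 0$. Replacing
$f_q(t)$ by $f_q'(0)t$ changes $\hat{\mu}(\Y)$ by
$o(d_q) = o(\|\Y - \Y_0\|_F)$, so it affects neither side of
\eqref{eq:nab} at $\Y_0$. After the replacement $\hat{\mu}$ is $C^1$ on
$\Omega$, and \eqref{eq:nab} extends from $\Omega_+$ to $\Y_0$ by
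continuity.
\end{proof}

Hansen suggests that monotonicity might be relaxed. Proposition
\ref{prop:parts} shows that it can be dropped when the $f_k'$ are
integrable near zero and grow at most polynomially.

\section{Bias} \label{sec:bias}

The simulation in \cite{Hansen:2017} shows that SURE is biased for
hard thresholding. The bias can be read from \eqref{eq:key}. Let
$\rho_k(t)$ be the integral of $J \phi$ over $K$ and the other ordered
singular values, with $d_k = t$ held fixed. By Lemma \ref{lem:jac},
$\rho_k$ is the density of $d_k$.

Take $f_k(t) = t1(t \geq \lambda)$ with $\lambda > 0$, and
$\psi = \phi$. Formulas \eqref{eq:div} and \eqref{eq:key} are local, so
they hold wherever no singular value equals $\lambda$. If
$d_{k+1} < \lambda < d_{k-1}$, then $f_k J g$ jumps by $\lambda J g$ at
$d_k = \lambda$, and its pointwise derivative in $d_k$ integrates to
minus this jump. Otherwise it integrates to zero. Hence
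$$\df - E\big(\nabla \cdot \overline{\mu}(\lambda)\big)
= \lambda \sum_{k=1}^q \rho_k(\lambda) > 0.$$
This formula is due to \cite{Mazumder:2020}, who derive it by
approximation with continuous estimators.

In the case excluded from Theorem \ref{thm:specfun}, one boundary term
survives when \eqref{eq:key} is integrated, namely $-f_q(0) J g$ at
$d_q = 0$. Keeping it and letting $\psi_\epsilon \nearrow \phi$ as before
gives
$$\df - E(\nabla \cdot \hat{\mu}) = f_q(0) \rho_q(0).$$
This is positive, because for $p = q$ we have $J > 0$ when
$d_1 > \ldots > d_q = 0$.

\section{Final comments}

The two theorems are Hansen's, and the divergence and bias formulas
belong to the authors cited with them. The contribution of this note
is the proof. For Theorem \ref{thm:rr} it consists of a $2 \times 2$
determinant, the product rule \eqref{eq:key} and the fundamental
theorem of calculus. There is no estimate of Hausdorff dimension, no
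Sobolev theory, no smoothing or truncation, and no separate computation
of the partial derivatives of the estimator. Integrability of the
divergence is automatic, since $J$ cancels its denominators.

Weak differentiability of $\hat{\mu}(r)$ was not needed, but it can be
recovered from \eqref{eq:parts}. The function
$F = \frac{1}{2} \sum_{k \leq r} d_k^2$ is convex, being the maximum of
$\frac{1}{2}\|\Y P\|_F^2$ over orthogonal projections $P$ of rank $r$,
and $\nabla F = \hat{\mu}(r)$ on $\Omega_+$. Its distributional second
derivative along any unit direction is thus a nonnegative measure
bounded by the distributional Laplacian of $F$. By \eqref{eq:parts}
that Laplacian is the locally integrable function \eqref{eq:nabrr}.
Polarization then shows that all second derivatives of $F$ are locally
integrable functions, so $\hat{\mu}(r) \in W^{1,1}_{\mathrm{loc}}$.

The proof also shows why fixing the rank and fixing the threshold
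behave differently. The reduced rank estimator is discontinuous only
on the boundary of $W$, where $J$ is zero. Hard thresholding jumps in
the interior of $W$, where $J$ is positive.

\end{document}
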